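# Beyond the Oracle: Kernel-Normalized Advantage Estimation for LLM Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Critic-free policy gradient methods for large language models are commonly measured against an oracle that knows the value function. Kernelized advantage estimation (KAE) matches this oracle by smoothing the past rewards of each prompt. It uses the kernel only to center the reward. We ask what happens when the kernel also scales it.

For binary rewards, the resulting algorithm can strictly outperform its oracle. Each gradient has asymptotically the oracle's mean squared error, but errors from different iterations cancel. With GRPO's standardization, exactly three quarters of the noise due to random success counts disappears. Dividing by the kernel mass also removes the noise due to prompt sampling. We prove that, at a fixed policy, no rule computed from prompts and rewards can do better with the same mean advantages. For the trained policy, we obtain the exact leading constant of the suboptimality gap and a sharp bandwidth threshold for attaining it. The gain over the oracle can be an arbitrarily large factor, even when the value function is the optimal baseline. When the reward determines the score, the rate can improve from $n^{-1}$ to $O(n^{-4/3})$.

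## 1 Introduction

Reinforcement learning from verifiable rewards (RLVR) trains a large language model (LLM) by sampling completions and weighting their policy scores by an advantage. The ideal advantage depends on the current success probability of the prompt, that is, on its value. This value is unknown and changes during training.

Two inexpensive estimators are available. Group relative policy optimization (GRPO; Shao et al., 2024) averages several rewards from the current iteration. KAE (Gong et al., 2026) smooths rewards across iterations, and so works with one completion per prompt. Both have been justified by an *oracle property*: asymptotically, they perform like the algorithm that plugs in the true value (Zhou et al., 2026; Gong et al., 2026).

These guarantees concern the centered reward $Z-\widehat V$. GRPO also divides by $\{\widehat V(1-\widehat V)\}^{1/2}$, and this step has no counterpart in the KAE algorithm. This paper asks: *if the kernel supplies the scale as well as the center, is the oracle still the right benchmark?*

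It is not. The oracle's gradient noise has three uncorrelated sources: which prompts are drawn, whether the completions are correct, and which reasoning traces produce these outcomes. If the advantage is divided by $\{\widehat V(1-\widehat V)\}^{\gamma}$ and by the kernel mass, the covariance that drives training changes as follows:

$$
\Sigma_{\rm trace}+\Sigma_{\rm outcome}+\Sigma_{\rm prompt}
\quad\longrightarrow\quad
\Sigma_{\rm trace}+(1-\gamma)^2\,\Sigma_{\rm outcome}.
$$

The mean squared error (MSE) of a single gradient, on which the analysis of KAE rests, does not detect this change.

We establish the result for gradient estimation (Theorem 1 and Corollary 1) and prove a matching lower bound (Theorem 2). We then carry it to policy optimization, where the smoothed rewards also move the policy. We treat both a $1/i$ learning rate (Theorem 3 and Corollary 2) and a constant one (Theorem 4). Section 5 computes the gains in an explicit model.

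### 1.1 Related Work

**Advantage estimation for LLM reasoning.** Gong et al. (2026) show that KAE and the oracle have asymptotically equal gradient MSEs and equivalent upper bounds on the suboptimality gap. Xu and Ding (2025) also track values across iterations. Zhou et al. (2026) derive the limiting distribution of the gap for group-mean baselines, together with an oracle property and optimality within a class of algorithms. Their supplement handles standardization by passing to the population standard deviation. Han and Hu (2026) compare estimated and known baselines exactly, and find that estimating the mean increases the variance. Yang et al. (2026) study the bias of group-relative advantages. Davis and Recht (2025) identify the objective that standardization optimizes. We are not aware of earlier work showing that an estimated scale improves on the RLVR oracle, or giving the optimal covariance among history-dependent advantages.

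**Estimated weights and stochastic approximation.** That an estimated nuisance parameter can outperform the true one is a classical phenomenon (Pierce, 1982; Hirano et al., 2003; Henmi et al., 2007), and it is the idea behind this paper. Delyon and Portier (2016) obtain faster Monte Carlo rates from kernel-estimated weights. Hanna and Stone (2019) reweight a batch of policy gradients by an estimated action distribution. In these works the weights are fitted to the sample that they reweight. Ours use only earlier batches, drawn from other policies.

For exponential moving averages, the asymptotic normality in Theorem 3 is of the type given by two-time-scale stochastic approximation (Konda and Tsitsiklis, 2004; Mokkadem and Pelletier, 2006). A general kernel has no finite-dimensional recursion, so we give a direct proof, which also yields moments and the bandwidth threshold. Prompt noise can alternatively be removed by reshuffling (Gürbüzbalaban et al., 2021). The reduction in outcome noise persists even when every prompt is used at every step.

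## 2 Preliminaries: The Oracle and Its Noise

Let $\mathcal X$ be a set of $m$ prompts. Given a prompt $X$, the policy $\pi_\theta$ generates a completion $Y$. It has reward $Z\in\{0,1\}$, determined by $(X,Y)$, and score $S=\nabla_\theta\log\pi_\theta(Y|X)$. Write $V_x(\theta)=\mathbb E(Z|X=x)$. Then $\mathbb E(S|X=x)=0$ and $\mathbb E(SZ|X=x)=\nabla V_x$. A batch contains $B$ prompts with $G\ge1$ completions each. We index its $BG$ rollouts by $k$.

An *advantage function* is a pair $a_0,a_1:(0,1)\to\mathbb R$. Its oracle gradient estimator is

$$
\widehat g_{\rm or}=\frac1{BG}\sum_k a_{Z_k}(V_{X_k})\,S_k .
$$

Define

$$
w(v)=a_1(v)-a_0(v),\qquad s(v)=\frac{a_1(v)}{v}+\frac{a_0(v)}{1-v}.
$$

The oracle is unbiased for the gradient of $J(\theta)=m^{-1}\sum_x f(V_x(\theta))$, where $f'=w$. Our main examples are

$$
a_z(v)=\frac{z-v}{\{v(1-v)\}^{\gamma}}. \tag{1}
$$

The choice $\gamma=0$ gives the expected reward and the oracle of Gong et al. (2026). The choice $\gamma=1/2$ is GRPO's standardization, and $\gamma=1$ gives the average log-odds of success. We always compare algorithms that optimize the same $J$.

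Since $Z$ is binary, $\mathbb E(S|X=x,Z)=\nabla V_x\,(Z-V_x)/\{V_x(1-V_x)\}$. Let $\widetilde S=S-\mathbb E(S|X,Z)$, and let $\Lambda_{x,z}$ be its covariance given $X=x$ and $Z=z$. With all functions evaluated at $V_x$,

$$
a_ZS=a_Z\widetilde S+s\cdot(Z-V_x)\nabla V_x+w\,\nabla V_x. \tag{2}
$$

The batch averages of the three terms are uncorrelated. Hence $\widehat g_{\rm or}$ has covariance

$$
\Sigma_{\rm or}=\Sigma_T+\Sigma_O[s]+\Sigma_P,
$$

whose trace, outcome and prompt components are

$$
\begin{aligned}
\Sigma_T&=\frac1{BGm}\sum_x\big\{V_xa_1^2\Lambda_{x,1}+(1-V_x)a_0^2\Lambda_{x,0}\big\},\\
\Sigma_O[s]&=\frac1{BGm}\sum_xV_x(1-V_x)\,s(V_x)^2\,\nabla V_x\nabla V_x^\top,\\
\Sigma_P&=\operatorname{Cov}\Big(\frac1B\sum_{x\in\text{batch}}w(V_x)\nabla V_x\Big).
\end{aligned}
$$

## 3 Normalized Kernelized Advantage Estimation

To see the mechanism, take one prompt, $G=1$ and $\gamma=1$. The oracle gives every success the weight $1/V$. A lucky run of successes therefore pushes the parameter too far, and the later weights do not compensate.

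Now replace $V$ by the average of the last $L$ rewards. One extra success raises the estimate by $1/L$ during each of the next $L$ iterations, which lowers the weight of subsequent successes. The effect on any one iteration vanishes as $L\to\infty$. The total effect stays of order one, and it opposes the original fluctuation. The same reasoning applies to a prompt that happens to be drawn too often.

Algorithm 1 uses both effects. For a kernel $K$ and a window length $L$, put $K_L(l)=\int_{(l-1)/L}^{l/L}K(u)\,du$ for $1\le l\le L$. Batches with index $j\le0$ form a warm-up, drawn at $\theta_1$ without updates.

> **Algorithm 1: Normalized KAE (NKAE).**
>
> **Input:** $\theta_1\in\Theta$, learning rates $\eta_i$, windows $L_i$, a kernel $K$, an advantage function $(a_0,a_1)$, a floor $\tau>0$, and $\kappa\in\{0,1\}$.
>
> For $i=1,2,\dots$:
>
> 1. Smooth the past counts: $\widehat p_i=\sum_{l=1}^{L_i}K_{L_i}(l)P_{i-l}$.
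> 2. Let $u_z=\max\{\widehat p_i(x,z),\tau\}$. Set $\widehat N_i(x)=u_0+u_1$ and $\widehat V_i(x)=u_1/\widehat N_i(x)$.
> 3. Draw a batch from $\pi_{\theta_i}$ and record $P_i(x,z)=\frac m{BG}\#\{k:X_k=x,Z_k=z\}$.
> 4. Compute
> $$\widehat g_i=\frac1{BG}\sum_k\frac{a_{Z_k}(\widehat V_i(X_k))}{\widehat N_i(X_k)^{\kappa}}\,S_k .$$
> 5. Let $\theta_{i+1}$ be the projection of $\theta_i+\eta_i\widehat g_i$ onto $\Theta$.

Apart from the floor, $\widehat V_i$ is a Nadaraya–Watson estimator with bandwidth $h_i=L_i/i$, and the kernel mass $\widehat N_i$ is its denominator. The case $\gamma=\kappa=0$ is KAE with a baseline computed from past iterations. The other cases require no further rollouts or stored data.

## 4 Theoretical Results

**Summary.** All our results are governed by the matrix

$$
\Sigma_K=\Sigma_T+\Sigma_O[s+w']+(1-\kappa)\Sigma_P. \tag{3}
$$

Theorem 1 identifies it as the long-run covariance of the gradient estimates. Theorem 2 shows that it is optimal when $\kappa=1$. Theorems 3 and 4 show that it determines the behavior of the trained policy. Throughout, $m$, $B$ and $G$ are fixed.

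**Assumption 1 (Sampling).** Each batch uses a uniformly random set of $B$ prompts, chosen independently of the past. Completions are conditionally independent draws from the current policy.

**Assumption 2 (Smoothness).** The set of completions is finite, and $\Theta\subset\mathbb R^d$ is compact and convex. The probabilities $\pi_\theta(y|x)$ are positive and smooth in $\theta$, and $a_0,a_1$ are smooth. Moreover, $\tau<V_x<1-\tau$ on $\Theta$.

**Assumption 3 (Kernel).** $K$ is Lipschitz on $[0,1]$ and $\int_0^1K=1$. It may take negative values.

Assumption 2 holds for a smooth softmax network with a length cap, if each prompt has a correct and an incorrect completion and $\tau$ is small enough. We do not assume that rewards are uncorrelated with squared score norms.

**Theorem 1 (Long-run covariance).** Suppose Assumptions 1–3 hold. Keep $\theta$ fixed and use a constant window with $L\to\infty$ and $L/n\to0$. Then

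$$
\mathbb E|\widehat g_i-\nabla J|^2\to\operatorname{tr}\Sigma_{\rm or},
\qquad\text{whereas}\qquad
n\operatorname{Cov}\Big(\frac1n\sum_{i=1}^n\widehat g_i\Big)\to\Sigma_K .
$$

The bias of $\widehat g_i$ is $O(1/L)$.

For the family (1), we have $s=w\cdot(1-2v)/\{v(1-v)\}$ and $w'=-\gamma s$. This gives the following.

**Corollary 1 (Improvement over the oracle).** For the advantage function (1),

$$
\Sigma_{\rm or}-\Sigma_K=\gamma(2-\gamma)\,\Sigma_O[s]+\kappa\,\Sigma_P .
$$

The difference is positive semidefinite for $0\le\gamma\le2$. For $0<\gamma<2$, it is nonzero whenever some prompt has $\nabla V_x\neq0$ and $V_x\ne1/2$.

We next ask whether some other use of the rewards could do better. Fix $\theta$ and draw $n$ batches. A *reward rule* assigns to each of the $nBG$ rollouts an advantage $A_k$. This may be any function of all the prompts and rewards, including future ones. The rule's gradient estimate is $\bar g_n=(nBG)^{-1}\sum_kA_kS_k$.

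To express that the values are unknown, we let them vary. For $v\in(0,1)^m$, let $\mathbb P_v$ be the model in which, given $X=x$,

$$
Z\sim\text{Bernoulli}(v_x),\qquad S=\frac{Z-v_x}{v_x(1-v_x)}\nabla V_x+\widetilde S .
$$

The vectors $\nabla V_x$ and the conditional laws of $\widetilde S$ are held fixed. Thus $S$ is still a centered score with $\mathbb E_v(SZ|X=x)=\nabla V_x$, and $v=V$ recovers the original model. Write $p_{x1}=v_x$ and $p_{x0}=1-v_x$. The rule's *mean advantages* are

$$
\bar a^n_{x,z}(v)=\frac{m}{nBG\,p_{xz}}\;\mathbb E_v\sum_kA_k\mathbf 1\{X_k=x,Z_k=z\}.
$$

Let $\Sigma_*(v)$ denote $\Sigma_T+\Sigma_O[s+w']$ under $\mathbb P_v$.

**Theorem 2 (Optimality among reward rules).** Suppose Assumptions 1–3 hold, and let $U\subset(\tau,1-\tau)^m$ be open. Consider reward rules with $\bar a^n_{x,z}(v)\to a_z(v_x)$ locally uniformly on $U$. For every $u\in\mathbb R^d$ and every smooth probability density $\phi$ compactly supported in $U$,

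$$
\liminf_{n\to\infty}\int n\operatorname{Var}_v(u^\top\bar g_n)\,\phi(v)\,dv\;\ge\;\int u^\top\Sigma_*(v)u\;\phi(v)\,dv .
$$

NKAE with $\kappa=1$, $L\to\infty$ and $L/n\to0$ is such a rule and attains equality.

**Remark 1.** The density $\phi$ may be concentrated arbitrarily close to the true values. The class includes GRPO with any fixed group size, whose mean advantages are polynomials in $v$. Since $\Sigma_*$ depends on $B$ and $G$ only through $BG$, NKAE does not need groups to attain the bound.

**Remark 2.** The theorem also shows when the oracle is out of reach. For $a_z(v)=(z-v)/v$, which gives the log-likelihood objective of Tajwar et al. (2026), we have $|s+w'|>|s|$ exactly when $v>1/3$. For a single such prompt with $\nabla V\ne0$, no reward rule with these mean advantages has the oracle property.

We now let the policy move. The optimal gap constant requires an identifiable maximizer.

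**Assumption 4 (Window).** $L_i=\lceil c\,\eta_i^{-\rho}\rceil$ for some $c>0$ and $0<\rho<1$.

**Assumption 5 (Learning rate and optimum).** $\eta_i=\beta/i$. There is an interior point $\theta^*$ of $\Theta$ with $\langle\nabla J(\theta),\theta-\theta^*\rangle<0$ for every other $\theta\in\Theta$. The smallest eigenvalue $\lambda$ of $H=-\nabla^2J(\theta^*)$ satisfies $2\beta\lambda>1$.

Under these assumptions $h_i\asymp i^{\rho-1}$, so $h_i\to0$ and $ih_i\to\infty$ for every $\rho$. The bandwidth recommended by Gong et al. (2026) corresponds to $\rho=2/3$. Let $\Delta_n=J(\theta^*)-J(\theta_n)$, and define

$$
\mathcal C(\Sigma)=\frac{\beta^2}2\operatorname{tr}\{H(2\beta H-I)^{-1}\Sigma\},
$$

$$
b(\theta)=\frac1{2BG}\sum_xw''(V_x)V_x(1-V_x)\nabla V_x+\kappa\Big(\frac mB-1\Big)\nabla J .
$$

**Theorem 3 (Exact suboptimality gap).** Suppose Assumptions 1–5 hold, and evaluate all covariances at $\theta^*$.

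(a) The oracle satisfies $n\,\mathbb E\Delta_n\to\mathcal C(\Sigma_{\rm or})$. So does NKAE, for every $\rho$, when $w$ is constant and $\kappa=0$.

(b) If $\rho>1/2$, NKAE satisfies $n\,\mathbb E\Delta_n\to\mathcal C(\Sigma_K)$. Moreover, $\sqrt n(\theta_n-\theta^*)\Rightarrow N(0,\Gamma)$, where $(\beta H-I/2)\Gamma+\Gamma(\beta H-I/2)=\beta^2\Sigma_K$.

(c) If $\rho\le1/2$, put $\bar b=\beta\big(\int K^2\big)(\beta H-\rho I)^{-1}b(\theta^*)$. Then NKAE satisfies

$$
\mathbb E\Delta_n=\frac{\mathcal C(\Sigma_K)}n+\frac{\bar b^\top H\bar b}{2L_n^2}+o(L_n^{-2}).
$$

(d) If $\Sigma_K=0$, $\rho=2/3$ and $\beta\lambda>2/3$, NKAE satisfies $\mathbb E\Delta_n=O(n^{-4/3})$.

Part (a) gives the oracle property of KAE for the gap itself, rather than for an upper bound. Since $H(2\beta H-I)^{-1}$ is positive definite, part (b) and Corollary 1 imply the following.

**Corollary 2 (A better policy than the oracle's).** Suppose Assumptions 1–5 hold for the advantage function (1), and $\rho>1/2$. Then $\lim n\,\mathbb E\Delta_n$ is strictly smaller for NKAE than for the oracle in each of these cases:

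1. $0<\gamma<2$, and some prompt has $\nabla V_x(\theta^*)\ne0$ and $V_x(\theta^*)\ne1/2$.
2. $0\le\gamma\le2$, $\kappa=1$, $B<m$, and some prompt has $\nabla V_x(\theta^*)\neq0$.

**Remark 3.** The threshold $\rho=1/2$ is sharp. If $\rho<1/2$ and $b(\theta^*)\ne0$, the gap has exact order $n^{-2\rho}$, although every single gradient is asymptotically as accurate as the oracle's. For (1),

$$
\frac{w''(v)\,v(1-v)}{w(v)}=\gamma(\gamma+1)\Big\{\frac1{v(1-v)}-4\Big\}+2\gamma .
$$

So for $\gamma>0$ and two prompts with nonzero gradients at $\theta^*$, we have $b(\theta^*)\ne0$ exactly when their reward variances differ.

The gain in Corollary 2 needs prompts that conflict at the optimum. Our last result needs neither a conflict nor an optimum, so it also covers overparameterized models and training on one prompt. Let $\vartheta(t)$ solve $\dot\vartheta=\nabla J(\vartheta)$ with $\vartheta(0)=\theta_1$. Let $\Phi(T,t)$ be the derivative of this flow from time $t$ to time $T$.

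**Theorem 4 (Variability of the training run).** Suppose Assumptions 1–4 hold with $\eta_i=\eta$ and $1/3<\rho<3/4$. Suppose $\vartheta(t)$ stays in the interior of $\Theta$ for $t\le T$, and let $n=\lfloor T/\eta\rfloor$. For any smooth performance measure $\varphi$, as $\eta\to0$,

$$
\frac{\operatorname{Var}\varphi(\theta_n)}{\eta}\to\int_0^Tu_t^\top\Sigma_K(\vartheta(t))\,u_t\,dt,
\qquad u_t=\Phi(T,t)^\top\nabla\varphi(\vartheta(T)).
$$

The oracle has the same limit with $\Sigma_{\rm or}$ in place of $\Sigma_K$. The bias of NKAE, $\mathbb E\varphi(\theta_n)-\varphi(\vartheta(T))$, is $O(\eta L+1/L)$. It is $o(\sqrt\eta)$ if $\rho>1/2$ and $\int_0^1uK(u)\,du=0$.

With GRPO's standardization, every smooth performance measure therefore varies asymptotically no more across runs than it does under the oracle. With $K(u)=4-6u$ and $\rho=2/3$, the same holds for its MSE about the gradient flow.

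## 5 A Worked Example

Take two prompts $x=\pm$, $\Theta=[-1,1]$, and a constant $0<v<1/2$. There are three completions, and only the first is correct. Their probabilities are

$$
ve^{-\theta^2}(1\pm\tanh\theta),\qquad\big(\tfrac12-ve^{-\theta^2}\big)(1\pm\tanh\theta),\qquad\tfrac12(1\mp\tanh\theta).
$$

Use (1) with $\gamma\ge0$, and take $v\le1/4$ if $\gamma>0$. Then $w$ is nonincreasing on the range of $V_\pm$, and

$$
J'(\theta)=-\theta\sum_\pm w(V_\pm)V_\pm+\frac{ve^{-\theta^2}}{2\cosh^2\theta}\{w(V_+)-w(V_-)\}.
$$

Hence Assumption 5 holds for large $\beta$, with $\theta^*=0$ and $H=2vw(v)-v^2w'(v)>0$.

At $\theta^*$ every score has absolute value one. The uncorrelatedness condition of Gong et al. (2026) therefore holds there, and the value is the variance-minimizing baseline (Greensmith et al., 2004). We have $\nabla V_\pm=\pm v$, $\Lambda_{x,1}=0$ and $\Lambda_{x,0}=(1-2v)/(1-v)^2$. Thus

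$$
\Sigma_T=\frac{w^2v^2(1-2v)}{BG(1-v)},\qquad
\Sigma_O[s]=\frac{w^2v(1-2v)^2}{BG(1-v)},\qquad
\Sigma_P=w^2v^2\,\mathbf 1\{B=1\}.
$$

For $\rho>1/2$, Theorem 3 gives the limiting ratio of NKAE's expected gap to the oracle's.

| Advantage | Setting | Ratio | Infimum over $v$ |
|---|---|---|---|
| Standardized, $\gamma=1/2$ | $B=2$ | $(1+2v)/\{4(1-v)\}$ | $1/4$ |
| Log-odds, $\gamma=1$ | $B=2$ | $v/(1-v)$ | $0$ |
| Expected reward, $\gamma=0$ | $B=G=\kappa=1$ | $(1-2v)/(1-v)$ | $0$ |

The last row uses the objective, sampling scheme and oracle of Gong et al. (2026).

Finally, merge the two incorrect completions. This leaves $J$ unchanged and makes $\Sigma_T=0$. Take $B=\kappa=1$. Then $\Sigma_K=0$ for $\gamma=1$. It is also zero for $a_z(v)=z-1+v$, which optimizes the expected reward. With $\rho=2/3$ and large $\beta$, NKAE has expected gap $O(n^{-4/3})$ in both cases. Since $\Sigma_P>0$, every oracle for the same objective has expected gap of exact order $n^{-1}$.

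## 6 Conclusion

A kernel estimate that only centers the reward matches the oracle. One that also scales the reward corrects earlier sampling errors and can surpass it. The appropriate benchmark for reward-based advantages is $\Sigma_T+\Sigma_O[s+w']$, and NKAE attains it.

Our results assume binary rewards and windows that contain many visits to each prompt. The lower bound is proved at a fixed policy. The oracle is the usual plug-in algorithm, and an algorithm that knew the value could use the reward history as well. We have run no LLM experiments. The practical gain depends on the share of outcome and prompt noise in the directions that matter, which remains to be measured.

## References

Davis, D. and Recht, B. (2025). What is the objective of reasoning with reinforcement learning? arXiv:2510.13651.

Delyon, B. and Portier, F. (2016). Integral approximation by kernel smoothing. *Bernoulli* 22.

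Gong, S., Ye, K., Zhu, J., Zhang, X., Zhou, H. and Shi, C. (2026). Kernelized advantage estimation: From nonparametric statistics to LLM reasoning. arXiv:2604.28005.

Greensmith, E., Bartlett, P. L. and Baxter, J. (2004). Variance reduction techniques for gradient estimates in reinforcement learning. *JMLR* 5.

Gürbüzbalaban, M., Ozdaglar, A. and Parrilo, P. A. (2021). Why random reshuffling beats stochastic gradient descent. *Mathematical Programming* 186.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Han, S. and Hu, Z. (2026). Baselines and score centering in policy gradient estimation. arXiv:2610.22263.

Hanna, J. P. and Stone, P. (2019). Reducing sampling error in policy gradient learning. *AAMAS*.

Henmi, M., Yoshida, R. and Eguchi, S. (2007). Importance sampling via the estimated sampler. *Biometrika* 94.

Hirano, K., Imbens, G. W. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica* 71.

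Konda, V. R. and Tsitsiklis, J. N. (2004). Convergence rate of linear two-time-scale stochastic approximation. *Annals of Applied Probability* 14.

Mokkadem, A. and Pelletier, M. (2006). Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. *Annals of Applied Probability* 16.

Pierce, D. A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. *Annals of Statistics* 10.

Shao, Z. et al. (2024). DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300.

Tajwar, F. et al. (2026). Maximum likelihood reinforcement learning. arXiv preprint.

Xu, Z. and Ding, Z. (2025). Single-stream policy optimization. arXiv:2509.13232.

Yang, F. et al. (2026). Your group-relative advantage is biased. arXiv:2601.08521.

Zhou, H., Ye, K., Xu, E., Zhu, J., Yang, Y., Gong, S. and Shi, C. (2026). Demystifying group relative policy optimization: Its policy gradient is a U-statistic. arXiv:2603.01162.

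---

# Appendix

## A.1 Proofs

We use two standard facts (Hall and Heyde, 1980, Theorem 2.10 and Corollary 3.1).

- **Burkholder's inequality.** For martingale differences $U_j$ and $q\ge2$, we have $\|\sum_jU_j\|_q\le C_q(\sum_j\|U_j\|_q^2)^{1/2}$.
- **Martingale central limit theorem.** Suppose the entries of a martingale difference array are bounded by constants tending to zero, and its summed conditional covariances converge in probability to a constant $\Gamma$. Then its row sums converge in law to $N(0,\Gamma)$.

### A.1.1 The one-step expansion

Let $\mathcal F_i$ be generated by the batches before $i$. Let $p(\theta)$ have entries $p_{x1}=V_x$ and $p_{x0}=1-V_x$. Write $\mathbb E(\widehat g_i|\mathcal F_i)=F(\theta_i,\widehat p_i)$. Then

$$
\xi_i=\widehat g_i-F(\theta_i,\widehat p_i),\qquad\varepsilon_i=P_i-p(\theta_i)
$$

are bounded martingale differences. Decompose $\widehat p_i=p(\theta_i)+e_i+\ell_i$, with noise and lag

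$$
e_i=\sum_lK_{L_i}(l)\,\varepsilon_{i-l},\qquad
\ell_i=\sum_lK_{L_i}(l)\{p(\theta_{i-l})-p(\theta_i)\}.
$$

Since $|K_L(l)|\le C/L$, Burkholder's inequality gives $\|e_i\|_q\le C_qL_i^{-1/2}$.

For $e\in\mathbb R^{2m}$, put $\nu_x=e_{x0}+e_{x1}$ and $t_x=e_{x1}-V_x\nu_x$. For small $e$ the floor is inactive, and

$$
F(\theta,p(\theta)+e)=\frac1m\sum_xw\Big(V_x+\frac{t_x}{1+\nu_x}\Big)(1+\nu_x)^{-\kappa}\,\nabla V_x .
$$

Taylor's theorem gives

$$
F(\theta,p(\theta)+e)=\nabla J(\theta)+Q_\theta e+R_\theta(e)+O(|e|^3), \tag{A.1}
$$

where

$$
\begin{aligned}
Q_\theta e&=\frac1m\sum_x(w't_x-\kappa w\nu_x)\nabla V_x,\\
R_\theta(e)&=\frac1m\sum_x\Big\{\frac{w''}2t_x^2-(1+\kappa)w't_x\nu_x+\kappa w\nu_x^2\Big\}\nabla V_x .
\end{aligned}
$$

Because $F$ is bounded on bounded sets, (A.1) holds uniformly over $\theta\in\Theta$ and bounded $e$.

For a batch drawn at $\theta$ and $e=\varepsilon=P-p(\theta)$, we have

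$$
t_x=\frac m{BG}\sum_{k:X_k=x}(Z_k-V_x),\qquad\nu_x=\frac mB\mathbf 1\{x\in\text{batch}\}-1 .
$$

Thus $\mathbb Et_x^2=mV_x(1-V_x)/(BG)$, $\mathbb Et_x\nu_x=0$ and $\mathbb E\nu_x^2=m/B-1$. This shows that $\mathbb ER_\theta(\varepsilon)=b(\theta)$. Also, by (2),

$$
\begin{aligned}
\widehat g_{\rm or}-\nabla J+Q_\theta\varepsilon
={}&\frac1{BG}\sum_k\big\{a_{Z_k}\widetilde S_k+(s+w')(Z_k-V_{X_k})\nabla V_{X_k}\big\}\\
&+(1-\kappa)\Big(\frac1B\sum_{x\in\text{batch}}w\nabla V_x-\nabla J\Big).
\end{aligned} \tag{A.2}
$$

The covariance of (A.2) is $\Sigma_K(\theta)$.

There are finitely many possible batches. Fix $\vartheta\in\Theta$. The probability of each batch, and the value of $\xi_i+Q_\vartheta\varepsilon_i$ on it, are Lipschitz in $(\theta_i,\widehat p_i)$. At $(\vartheta,p(\vartheta))$ that value is (A.2). Therefore

$$
\operatorname{Cov}(\xi_i+Q_\vartheta\varepsilon_i\,|\,\mathcal F_i)=\Sigma_K(\vartheta)+O(|\theta_i-\vartheta|+|e_i|+|\ell_i|). \tag{A.3}
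$$

The same statement holds for $\xi_i$ alone, with $\Sigma_{\rm or}$ in place of $\Sigma_K$.

### A.1.2 Proof of Theorem 1

Here $\ell_i=0$. On the same batch, $\widehat g_i$ differs from the oracle estimator by $O(|e_i|)$. This proves the MSE claim.

By (A.1), $\widehat g_i=\nabla J+\xi_i+Q_\theta e_i+r_i$ with $\|r_i\|_2=O(1/L)$, which bounds the bias. The batches are independent and $r_i$ depends only on the previous $L$ of them. Hence $\operatorname{Cov}(\sum_ir_i)=O(nL\cdot L^{-2})=o(n)$.

In $\sum_{i=1}^ne_i$, the coefficient of $\varepsilon_j$ equals one for $1\le j\le n-L$. At most $2L$ other coefficients are nonzero, and they are bounded. So $\|\sum_{i=1}^n(e_i-\varepsilon_i)\|_2=O(\sqrt L)=o(\sqrt n)$.

Finally, (A.3) shows that $\sum_{i=1}^n(\xi_i+Q_\theta\varepsilon_i)$ has covariance $n\Sigma_K+o(n)$. ∎

### A.1.3 Proof of Theorem 2

Put $N=nBG$ and $d_x=u^\top\nabla V_x$. Conditional on all prompts and rewards, the $\widetilde S_k$ are independent and centered. Hence

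$$
\operatorname{Var}_v(u^\top\bar g_n)=\frac1{N^2}\sum_{x,z}u^\top\Lambda_{x,z}u\;\mathbb E_v\sum_kA_k^2\mathbf 1\{X_k=x,Z_k=z\}+\operatorname{Var}_vW,
$$

where

$$
W=\frac1N\sum_kA_kd_{X_k}\Big(\frac{Z_k}{v_{X_k}}-\frac{1-Z_k}{1-v_{X_k}}\Big).
$$

The expected number of rollouts with $(X_k,Z_k)=(x,z)$ is $Np_{xz}/m$. By Cauchy–Schwarz, $n$ times the first term is at least

$$
\frac1{BGm}\sum_{x,z}p_{xz}(\bar a^n_{x,z})^2\,u^\top\Lambda_{x,z}u .
$$

This converges locally uniformly to $u^\top\Sigma_Tu$.

For the second term, let $\Psi_y=\sum_{k:X_k=y}(Z_k-v_y)/\{v_y(1-v_y)\}$. This is the derivative in $v_y$ of the log-likelihood of the prompts and rewards. The $\Psi_y$ are centered and uncorrelated, with variances $N/\{mv_y(1-v_y)\}$. Setting $\psi^n_y=m\,\mathbb E_v(W\Psi_y)$, Bessel's inequality gives

$$
n\operatorname{Var}_vW\ge\frac1{BGm}\sum_yv_y(1-v_y)(\psi^n_y)^2. \tag{A.4}
$$

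All expectations are finite sums, so $\mathbb E_v(W\Psi_y)=\partial_{v_y}\mathbb E_vW-\mathbb E_v\partial_{v_y}W$. The $A_k$ do not depend on $v$. Computing both terms from the definition of $\bar a^n$ yields

$$
\psi^n_y=\partial_{v_y}\sum_xd_x(\bar a^n_{x,1}-\bar a^n_{x,0})+d_y\Big(\frac{\bar a^n_{y,1}}{v_y}+\frac{\bar a^n_{y,0}}{1-v_y}\Big).
$$

Let $\psi_y=d_y\{w'(v_y)+s(v_y)\}$. Integration by parts shows that $\int\psi_y^n\chi\to\int\psi_y\chi$ for every smooth $\chi$ compactly supported in $U$. Take $\chi=v_y(1-v_y)\psi_y\phi$, and use $(\psi^n_y)^2\ge2\psi^n_y\psi_y-\psi_y^2$ in (A.4). We obtain

$$
\liminf_n\int n\operatorname{Var}_v(W)\,\phi\ge\int u^\top\Sigma_O[s+w']u\;\phi .
$$

This proves the lower bound.

For attainment, count NKAE's $L=o(n)$ warm-up batches among the $n$ batches and give them advantage zero. Since $\widehat p_i$ is independent of batch $i$, its mean advantages are $a_z(v_x)+O(L^{-1/2}+L/n)$. The proof of Theorem 1 applies under $\mathbb P_v$, uniformly on compact subsets of $U$. With $\kappa=1$ it gives the covariance $\Sigma_*(v)$. ∎

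### A.1.4 Proofs of Theorems 3 and 4

**Common setup.** Call the setting of Theorem 3 case (D), for decreasing steps, and that of Theorem 4 case (C). Define a reference path and three exponents as follows.

| Case | $\vartheta_i$ | $\alpha^*$ | $\bar\alpha$ | $\widehat\alpha$ |
|---|---|---|---|---|
| (D) | $\theta^*$ | $\beta\lambda$ | $\min(1/2,\rho)$ | $\bar\alpha$ |
| (C) | $\vartheta_1=\theta_1$, $\ \vartheta_{i+1}=\vartheta_i+\eta\nabla J(\vartheta_i)$ | $1$ | $\min(1/2,\rho,1-\rho)$ | $1/2$ |

In (C), $\vartheta_i=\vartheta((i-1)\eta)+O(\eta)$, so for small $\eta$ it stays away from $\partial\Theta$. Put $\delta_i=\theta_i-\vartheta_i$, $Q_i=Q_{\vartheta_i}$, $R_i=R_{\vartheta_i}$ and $\zeta_i=\xi_i+Q_i\varepsilon_i$.

We write $U_i=\mathcal O(\eta_i^\alpha)$ if $\|U_i\|_q\le C_q\eta_i^\alpha$ for every finite $q$. Constants are uniform in the indices and, in (C), in $\eta$. Bounds at a terminal index $n$ apply in (C) to every $n\le T/\eta$.

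Let

$$
M_j=\eta_j\prod_{i=j+1}^{n-1}\{I+\eta_i\nabla^2J(\vartheta_i)\},\qquad\bar M_j=\eta_j(\eta_n/\eta_j)^{\alpha^*},
$$

with later factors on the left. In both cases $\|M_j\|\le C\bar M_j$.

The projection can act only if $|\delta_i|+\eta_i$ exceeds a fixed positive constant. Its correction is therefore at most $C\eta_i(|\delta_i|^2+\eta_i^2)$. Apply (A.1), expand around $\vartheta_i$, and unroll the recursion. This gives

$$
\delta_n=\sum_{i=1}^{n-1}M_i\{\xi_i+Q_ie_i+Q_i\ell_i+R_i(e_i)+r_i\}+O(\eta_n^{\alpha^*}), \tag{A.5}
$$

where

$$
|r_i|\le C\big\{|\delta_i|^2+|\ell_i|^2+|e_i|(|\delta_i|+|\ell_i|)+|e_i|^3+\eta_i^2\big\}. \tag{A.6}
$$

Lemma 4 reduces (A.5) to

$$
\delta_n=\sum_{j=1}^{n-1}M_j\zeta_j+D_n+o_{L^2}(\eta_n^{\widehat\alpha}),
\qquad D_n=\sum_{i=1}^{n-1}M_i\{\sigma_ib(\vartheta_i)+Q_i\bar\ell_i\}. \tag{A.7}
$$

Here $D_n$ is deterministic, with

$$
\sigma_i=\sum_lK_{L_i}(l)^2,\qquad
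\bar\ell_i=-\eta_i\Big(\sum_llK_{L_i}(l)\Big)\nabla p(\vartheta_i)\nabla J(\vartheta_i),
$$

and $\nabla p$ is the Jacobian of $p$.

By (A.3) and Lemma 3, the conditional covariance of $\zeta_j$ is $\Sigma_K(\vartheta_j)+\mathcal O(\eta_j^\epsilon)$ for some $\epsilon>0$. Lemma 1 then gives

$$
\sum_jM_j\operatorname{Cov}(\zeta_j|\mathcal F_j)M_j^\top=\sum_jM_j\Sigma_K(\vartheta_j)M_j^\top+o_{L^1}(\eta_n). \tag{A.8}
$$

**Theorem 3(b) and (c).** In (D), $M_j=(\beta/j)(j/n)^{\beta H}\{I+O(1/j)\}$. Since $2\beta\lambda>1$, a Riemann sum gives

$$
n\sum_jM_j\Sigma_KM_j^\top\to\beta^2\int_0^1t^{\beta H-I}\,\Sigma_K\,t^{\beta H-I}\,dt=\Gamma .
$$

In an eigenbasis of $H$ with eigenvalues $\lambda_k$, we have $\Gamma_{kl}=\beta^2(\Sigma_K)_{kl}/(\beta\lambda_k+\beta\lambda_l-1)$. So $\Gamma$ solves the stated equation, and $\frac12\operatorname{tr}(H\Gamma)=\mathcal C(\Sigma_K)$.

Next, $\bar\ell_i=0$ and $L_i\sigma_i\to\int K^2$. If $\rho>1/2$, Lemma 1 gives $D_n=o(n^{-1/2})$. If $\rho\le1/2$, then

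$$
L_nD_n\to\beta\Big(\int K^2\Big)\int_0^1t^{\beta H-(1+\rho)I}\,dt\;b(\theta^*)=\bar b .
$$

We have $\Delta_n=\frac12\delta_n^\top H\delta_n+O(|\delta_n|^3)$, and $\mathbb E|\delta_n|^3=O(n^{-3\bar\alpha})$ by Lemma 3. The martingale in (A.7) has mean zero, so

$$
\mathbb E\Delta_n=\frac{\mathcal C(\Sigma_K)}n+\frac12D_n^\top HD_n+o(n^{-2\bar\alpha}).
$$

This proves both expansions. Asymptotic normality follows from (A.7), (A.8) and $\max_j\|M_j\|=o(n^{-1/2})$.

**Theorem 3(d).** Take $\rho=2/3$. Every batch has positive probability, so $\Sigma_K=0$ forces (A.2) to vanish on every batch at $\theta^*$. Lipschitz continuity and Lemma 3 give

$$
\zeta_j=O(|\delta_j|+|e_j|+|\ell_j|)=\mathcal O(\eta_j^{1/3}).
$$

Since $\alpha^*>2/3$, Lemmas 1 and 2 show that $\sum_iM_i(\xi_i+Q_ie_i)=\mathcal O(\eta_n^{2/3})$. By Lemma 3 and (A.6), each of $\ell_i$, $R_i(e_i)$ and $r_i$ is $\mathcal O(\eta_i^{2/3})$. So (A.5) gives $\delta_n=\mathcal O(\eta_n^{2/3})$, and $\mathbb E\Delta_n=O(n^{-4/3})$.

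**Theorem 4 for NKAE.** Here $\bar\alpha>1/4$, so Lemma 3 gives

$$
\varphi(\theta_n)=\varphi(\vartheta(T))+\nabla\varphi(\vartheta(T))^\top\delta_n+o_{L^2}(\sqrt\eta).
$$

Also $M_j=\eta\{\Phi(T,j\eta)+O(\eta)\}$. The variance formula follows from (A.7), (A.8) and a Riemann sum.

Since $\sum_llK_L(l)=L\int uK(u)\,du+O(1)$, we have

$$
D_n=O\Big(\frac1L+\eta+\eta L\Big|\int uK(u)\,du\Big|\Big).
$$

Together with $\sqrt\eta\le\eta L+1/L$, this proves both bias claims.

**The oracle and Theorem 3(a).** For the oracle, the conditional mean of the update is $\nabla J(\theta_i)$. The same is true of NKAE when $w$ is constant and $\kappa=0$. Then (A.5) contains only $\xi_i$ and a remainder $r_i=O(|\delta_i|^2+\eta_i^2)$.

Step 1 of Lemma 3 gives $\delta_i=\mathcal O(\eta_i^\alpha)$ for some $\alpha>0$. Lemma 1 improves $\alpha$ to $\min(1/2,2\alpha)$, and repetition gives $\alpha=1/2$. Hence $\delta_n=\sum_jM_j\xi_j+o_{L^2}(\eta_n^{1/2})$. The calculations above now apply with $D_n=0$ and with $\Sigma_{\rm or}$ in place of $\Sigma_K$. ∎

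## A.2 Lemmas

The lemmas hold in both cases (D) and (C). If $j\ge1$ lies in the window of $i$, meaning $0<i-j\le L_i$, then

$$
\eta_i\asymp\eta_j,\qquad L_i\asymp L_j,\qquad\bar M_i\asymp\bar M_j,\qquad|L_i-L_j|\le C(1+\eta_jL_j^2). \tag{A.9}
$$

This is trivial in (C), and follows from $L_i=\lceil c(i/\beta)^\rho\rceil=o(i)$ in (D). In (D), only finitely many windows reach the warm-up, and these are absorbed into the constants.

**Lemma 1 (Summation).** Let $0\le\alpha<\alpha^*$. Then

$$
\sum_{j=1}^{n-1}\bar M_j\eta_j^\alpha\le C\eta_n^\alpha,\qquad\sum_{j=1}^{n-1}\bar M_j^2\eta_j^{2\alpha-1}\le C\eta_n^{2\alpha}.
$$

Let $N_j$ be deterministic matrices with $\|N_j\|\le C\bar M_j$. Then $\sum_jN_jU_j=\mathcal O(\eta_n^\alpha)$ if $U_j=\mathcal O(\eta_j^\alpha)$. The same holds if the $U_j$ are martingale differences with $U_j=\mathcal O(\eta_j^{\alpha-1/2})$.

*Proof.* In (C), each sum has at most $T/\eta$ equal terms. In (D), the sums are constant multiples of $n^{-\alpha^*}\sum_jj^{\alpha^*-\alpha-1}$ and $n^{-2\alpha^*}\sum_jj^{2\alpha^*-2\alpha-1}$. The last two claims follow from Minkowski's and Burkholder's inequalities. ∎

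**Lemma 2 (Total effect of a past batch).** If $\alpha<\alpha^*$ and $0\le\alpha\le\min(1/2+\rho,\,1-\rho/2)$, then

$$
\sum_{i=1}^{n-1}M_iQ_ie_i=\sum_{j=1}^{n-1}M_jQ_j\varepsilon_j+\mathcal O(\eta_n^\alpha).
$$

*Proof.* Let $I_j=\{i\ge1:0<i-j\le L_i\}$. The coefficient of $\varepsilon_j$ on the left is

$$
\widetilde M_j=\sum_{i\in I_j,\ i<n}K_{L_i}(i-j)\,M_iQ_i .
$$

First let $1\le j\le n-C_1L_n$, with $C_1$ large enough that $I_j\subset[1,n)$. Consecutive terms of the sequence $M_iQ_i$ differ by $O(\bar M_i\eta_i)$. So $\|M_iQ_i-M_jQ_j\|\le C\bar M_j\eta_jL_j$ on $I_j$.

Put $\omega=C(1+\eta_jL_j^2)$, the last bound in (A.9). The windows are nondecreasing, so $I_j$ contains $j+1,\dots,j+L_j$ and at most $\omega$ further indices. Each further index has weight $O(1/L_j)$. For $l\le L_j$, the formula $K_L(l)=\int_{l-1}^lL^{-1}K(u/L)\,du$ and Assumption 3 give $|K_{L_{j+l}}(l)-K_{L_j}(l)|\le C\omega/L_j^2$. Since $\sum_lK_{L_j}(l)=1$, we get

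$$
\sum_{i\in I_j}K_{L_i}(i-j)=1+O(1/L_j+\eta_jL_j).
$$

Consequently $\|\widetilde M_j-M_jQ_j\|\le C\bar M_j(\eta_j^\rho+\eta_j^{1-\rho})$. Since $\alpha-1/2\le\min(\rho,1-\rho)$, Lemma 1 bounds the contribution of these $j$ by $\mathcal O(\eta_n^\alpha)$.

There are $O(L_n)$ indices with $j>n-C_1L_n$, and their coefficients are $O(\eta_n)$. The same holds for the warm-up indices in (C). By Burkholder's inequality, they contribute $\mathcal O(\eta_nL_n^{1/2})=\mathcal O(\eta_n^{1-\rho/2})$. In (D), the finitely many warm-up indices contribute $O(\eta_n^{\alpha^*})$. ∎

**Lemma 3 (Parameter error and lag).** Both $\delta_i$ and $\ell_i$ are $\mathcal O(\eta_i^{\bar\alpha})$. Moreover, for $i>L_i$,

$$
\ell_i=\bar\ell_i+\mathcal O\big(\eta_i^{1-\rho/2}+\eta_i^{1-\rho+\bar\alpha}\big). \tag{A.10}
$$

*Proof.* **Step 1: a preliminary rate.** The gradient estimates are bounded, so $|\ell_i|\le C\eta_iL_i$. Hence $F(\theta_i,\widehat p_i)=\nabla J(\theta_i)+\mathcal O(\eta_i^{\alpha_0})$ with $\alpha_0=\min(\rho/2,1-\rho)$. Projection is nonexpansive, so

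$$
|\delta_{i+1}|\le|\delta_i+\eta_i\{\widehat g_i-\nabla J(\vartheta_i)\}| .
$$

In (D), compactness and Assumption 5 give $\langle\delta_i,\nabla J(\theta_i)\rangle\le-\mu|\delta_i|^2$ for some $\mu>0$. For even $q\ge2$, use

$$
|y+h|^q\le|y|^q+q|y|^{q-2}\langle y,h\rangle+C_q(|y|^{q-2}|h|^2+|h|^q).
$$

Taking expectations and applying Young's inequality yields

$$
\mathbb E|\delta_{i+1}|^q\le(1-q\mu\eta_i/2)\,\mathbb E|\delta_i|^q+C_q\eta_i^{1+q\alpha_0}.
$$

By induction, $\delta_i=\mathcal O(\eta_i^\alpha)$ for any $\alpha<\min(\alpha_0,\mu\beta/2)$. This range does not depend on $q$.

In (C), $\nabla J$ is Lipschitz, so the same recursion holds with the factor $1+C_q\eta$. Since $\delta_1=0$, Grönwall's inequality gives $\delta_i=\mathcal O(\eta^{\alpha_0})$.

**Step 2: the lag.** Suppose $\delta_i=\mathcal O(\eta_i^\alpha)$ with $0<\alpha\le\bar\alpha$. Then $\theta_j-\vartheta_i=\mathcal O(\eta_i^\alpha)$ for each $j$ in the window of $i$, with uniform constants. In (C), this uses $\alpha\le1-\rho$. In particular, $\ell_i=\mathcal O(\eta_i^\alpha)$.

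For $i>L_i$, each update in the window, including its projection, satisfies

$$
\theta_{j+1}-\theta_j=\eta_j\big\{\nabla J(\vartheta_i)+\xi_j+\mathcal O(\eta_i^\alpha+\eta_i^{\rho/2})\big\}.
$$

Sum over $j$ and apply Burkholder's inequality to the $\xi_j$. Recall that $\nabla J(\vartheta_i)=0$ in (D) and that $\eta_j$ is constant in (C). For $l\le L_i$ we obtain

$$
\theta_i-\theta_{i-l}=l\eta_i\nabla J(\vartheta_i)+\mathcal O(\eta_i^{1-\rho/2}+\eta_i^{1-\rho+\alpha}).
$$

Since $|\theta_i-\theta_{i-l}|\le C\eta_i^{1-\rho}$, we also have

$$
p(\theta_{i-l})-p(\theta_i)=-\nabla p(\vartheta_i)(\theta_i-\theta_{i-l})+\mathcal O(\eta_i^{1-\rho+\alpha}).
$$

Summing against $K_{L_i}(l)$ proves (A.10) with $\alpha$ in place of $\bar\alpha$.

**Step 3: improving the rate.** Let $\alpha'=\min(\bar\alpha,2\alpha,\alpha+1-\rho)$. Then $\ell_i=\mathcal O(\eta_i^{\alpha'})$, by Step 2 in (D) and by $|\ell_i|\le C\eta^{1-\rho}$ in (C). The terms $R_i(e_i)$ and $r_i$ are also $\mathcal O(\eta_i^{\alpha'})$, by (A.6) and $|e_i||\delta_i|\le|e_i|^2+|\delta_i|^2$.

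Lemmas 1 and 2 give $\sum_iM_i(\xi_i+Q_ie_i)=\mathcal O(\eta_n^{1/2})$. So (A.5) yields $\delta_n=\mathcal O(\eta_n^{\alpha'})$. Finitely many repetitions of Steps 2 and 3 reach $\alpha=\bar\alpha$. ∎

**Lemma 4 (Linear representation).** The expansion (A.7) holds.

*Proof.* We treat the terms of (A.5) in turn. By Lemma 1, any summand that is $\mathcal O(\eta_i^\alpha)$ with $\alpha>\widehat\alpha$ is negligible.

*Linear noise.* Lemma 2, with $\alpha$ slightly above $1/2$, replaces $\xi_i+Q_ie_i$ by $\zeta_i$.

*Remainder.* By Lemma 3 and (A.6),

$$
r_i=\mathcal O\big(\eta_i^{2\bar\alpha}+\eta_i^{\bar\alpha+\rho/2}+\eta_i^{3\rho/2}\big).
$$

All three exponents exceed $\widehat\alpha$. In (C), this uses $1/3<\rho<3/4$.

*Lag.* Both exponents in (A.10) exceed $\widehat\alpha$, so $\ell_i$ may be replaced by $\bar\ell_i$. In (C), the first $L$ indices contribute an additional $O(\eta^2L^2)=o(\sqrt\eta)$.

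*Quadratic noise.* Let $U_i=R_i(e_i)-\mathbb E\{R_i(e_i)|\mathcal F_{i-L_i}\}$. This vector is $\mathcal F_i$-measurable, and $\|U_i\|_2=O(1/L_i)$. It is uncorrelated with $U_j$ whenever $j\le i-L_i$. By (A.9) and Lemma 1,

$$
\mathbb E\Big|\sum_iM_iU_i\Big|^2\le C\sum_i\frac{\bar M_i^2}{L_i}=o(\eta_n).
$$

In the conditional mean, the cross terms of the quadratic form vanish because the $\varepsilon_j$ are martingale differences. Each diagonal term satisfies $\mathbb E\{R_i(\varepsilon_j)|\mathcal F_j\}=b(\vartheta_i)+O(|\theta_j-\vartheta_i|)$. Therefore

$$
\mathbb E\{R_i(e_i)|\mathcal F_{i-L_i}\}=\sigma_ib(\vartheta_i)+\mathcal O(\eta_i^{\rho+\bar\alpha}).
$$

Since $\rho+\bar\alpha>\widehat\alpha$, the last error is negligible. ∎
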